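# Irreducible Cartesian Tensor Decomposition and Bases of Equivariant Spaces in Every Dimension, in Linear Time per Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Irreducible Cartesian tensors (ICTs) are the pieces on which an equivariant linear layer acts. Shao, Li, Lin, and Cui (2025) obtained an orthogonal ICT decomposition of $(\mathbb R^3)^{\otimes n}$, and orthogonal bases of equivariant spaces, from dense path matrices. They left efficient constructions for $O(d)$ and $SO(d)$ as future work. We give such constructions, in closed form, for every dimension $d\ge2$ and every rank $n$. Each decomposition matrix can be set up and applied to a tensor in $\mathcal O(d^n)$ arithmetic operations, with a constant that depends on neither $d$ nor $n$. This is optimal, and each element of the equivariant basis is also applied in linear time. The coordinates of all components together cost $\mathcal O(ns\log^2(2s)\,d^n)$ operations, where $s=\min(d,\sqrt n)$. Finally, we prove that every orthogonal change of basis that separates the ICTs needs $\Omega(n\log\min(n,d)\,d^n)$ plane rotations. Our construction meets this bound whenever $d$ or $n$ is bounded. For $d=3$, it is asymptotically within a factor of $4$ of the optimum.

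## 1. Introduction

Models in physics, chemistry, and machine learning are often required to commute with rotations and reflections. When their features are Cartesian tensors $T\in(\mathbb R^d)^{\otimes n}$, two problems arise. The first is to extract the irreducible Cartesian tensors (ICTs)

$$\operatorname{vec}(\hat T^{(p)})=H^{(p)}\operatorname{vec}(T),$$

where the decomposition matrices $H^{(p)}$ project onto irreducible subspaces. The second is to find a basis of the equivariant linear maps between two tensor spaces, since these maps are the admissible layers of a network.

For $d=3$, Shao et al. (2025) solve both problems with *path matrices* $P^{(p)}$, which are chains of Clebsch–Gordan (CG) matrices. They prove that the products $P^{(p)}P^{(p)\top}$ form an orthogonal ICT decomposition, and that the products $P^{(q)}P^{(p)\top}$ with matching end weights form an orthogonal equivariant basis. Their bound for generating the decomposition is $\mathcal O(n^43^{4n})$, and their change of basis is stored as a dense $3^n\times3^n$ matrix. They pose closed formulas or efficient calculations for higher-dimensional orthogonal groups as future work.

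Existing tools are efficient when one of the two parameters is fixed. For fixed $n$, an equivariant map can be expanded in $(2n-1)!!$ Brauer diagrams, each of which is cheap to apply (Pearce-Crump and Knottenbelt, 2024). For fixed $d$, one can couple one index at a time with sparse CG matrices, as in the Schur transform (Bacon et al., 2006). The cost per tensor entry grows factorially with $n$ in the first approach, and grows with $d$ in the second.

In this work we remove both dependences for a single component, and reduce the cost of all components together to $\mathcal O(n^{3/2}\log^2(2n))$ per entry. We factor each CG matrix along the chain $O(d)\supset O(d-1)\supset\cdots\supset O(1)$. Every block of the factorization is either a sign or a small matrix of Cauchy type. Although there are $d$ levels, the total number of Cauchy blocks is exactly the number of input coordinates. Moreover, the data on any one path shrink exponentially from step to step, at a rate that is uniform in $d$.

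| Method | Groups | One component | Whole change of basis |
|---|---|---|---|
| Dense path matrices (Shao et al., 2025) | $O(3)$, $SO(3)$ | $\mathcal O(n3^n)$ | $\mathcal O(9^n)$ |
| Brauer diagram expansion | $O(d)$ | $\mathcal O((2n-1)!!\,d^n)$ | not produced |
| Sparse CG cascade | fixed $d$ | $\mathcal O_d(d^n)$ | $\mathcal O_d(nd^n)$ |
| This work | $O(d)$, $SO(d)$ | $\mathcal O(d^n)$ | $\mathcal O(ns\log^2(2s)\,d^n)$ |

*Table 1: Cost of applying each method to one tensor, with $s=\min(d,\sqrt n)$. The last row includes the computation of all coefficients. The constant in $\mathcal O_d$ depends on $d$. All other implied constants in this paper are absolute.*

The main contributions are as follows.

- We construct an orthogonal ICT decomposition for $O(d)$ in which each matrix is applied in $\mathcal O(d^n)$ operations and written out in $\mathcal O(d^{2n})$ operations. More generally, we bound the cost of any $K$ components (Theorems 10 and 13).
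- We prove a lower bound on plane rotations that holds for every orthogonal ICT decomposition, whether or not it comes from paths. It shows that path matrices are optimal in this model up to a constant factor for each fixed $d$, including $d=3$ (Theorem 14).
- We obtain orthogonal bases of the equivariant spaces between any two ranks, with each element applied in linear time (Theorem 15).
- We extend the decomposition and the bases to $SO(d)$ over the reals at the same cost (Theorem 18).

Section 2 collects the facts we use, and Section 3 states the problems. Sections 4, 5, and 6 treat the decomposition, the bases, and $SO(d)$. Section 7 reviews related works, Section 8 discusses the limits of the results, and Section 9 concludes. The supporting lemmas are proved in Appendix A.

## 2. Preliminaries

All vector spaces are real and carry inner products. An *isometry* is a linear map $f$ with $f^\top f=I$. A map $C:\mathcal A\to\mathcal B\otimes\mathbb R^k$ has *slices* $C(i):\mathcal A\to\mathcal B$, defined by $Cv=\sum_iC(i)v\otimes e_i$. The groups $GL(k-1)$ and $O(k-1)$ act on the first $k-1$ coordinates of $\mathbb R^k$ and fix $e_k$.

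### 2.1 Young Diagrams and the General Linear Group

| Symbol | Meaning |
|---|---|
| $\lambda_i,\ \lambda'_j$ | Lengths of row $i$ and of column $j$ of a Young diagram $\lambda$ |
| $\lvert\lambda\rvert,\ \ell(\lambda)$ | Number of boxes, and number of rows |
| $\lambda\nearrow\nu$ | $\nu$ is $\lambda$ with one box added; this box is written $\nu/\lambda$ |
| $\lambda\sim\nu$ | $\lambda\nearrow\nu$ or $\nu\nearrow\lambda$ |
| $c(\nu/\lambda)$ | Content of the box: its column index minus its row index |
| $\mu\prec\lambda$ | $\lambda'_j-\mu'_j\in\{0,1\}$ for every $j$ |
| $\Lambda_k$ | The set of diagrams with $\lambda'_1+\lambda'_2\le k$ |

*Table 2: Notation for Young diagrams.*

For $\ell(\lambda)\le k$, let $S^k_\lambda$ be the irreducible polynomial representation of $GL(k)$ of shape $\lambda$, with its orthonormal Gelfand–Tsetlin basis. It is the orthogonal sum of the $S^{k-1}_\mu$ with $\mu\prec\lambda$ and $\ell(\mu)\le k-1$. We denote the inclusions by $\tilde\iota_{\lambda\mu}$. From the classical formulas for the reduced Wigner coefficients of $GL(k)$, we need only the signs.

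**Proposition 1** (Biedenharn and Louck, 1968; Vilenkin and Klimyk, 1992, Chapter 18; see also Grinko et al., 2023). *There are $GL(k)$-equivariant isometries $\tilde C_{\lambda\nu}:S^k_\nu\to S^k_\lambda\otimes\mathbb R^k$, for $\lambda\nearrow\nu$, with the following properties. Let $\kappa\prec\nu$ and $\ell(\kappa)\le k-1$.*

1. *If $\kappa\prec\lambda$, then $\tilde\iota_{\lambda\kappa}^\top\tilde C_{\lambda\nu}(k)=\tilde\tau\,\tilde\iota_{\nu\kappa}^\top$ with $\tilde\tau>0$.*
2. *If $\mu\prec\lambda$ and $\mu\nearrow\kappa$, then $\sum_{i<k}\tilde C_{\mu\kappa}(i)^\top\tilde\iota_{\lambda\mu}^\top\tilde C_{\lambda\nu}(i)=\tilde w\,\tilde\iota_{\nu\kappa}^\top$. Here $\tilde w\ge0$ if the row index of $\nu/\lambda$ is at most that of $\kappa/\mu$, and $\tilde w\le0$ otherwise.*

### 2.2 Irreducible Representations of the Orthogonal Group

Iterating the maps $\tilde C$ embeds $S^k_\lambda$ in $(\mathbb R^k)^{\otimes|\lambda|}$. Let $V^k_\lambda\subseteq S^k_\lambda$ consist of the traceless tensors, for which the contraction of every pair of indices is zero. By Schur–Weyl duality, two embeddings differ by a linear combination of index permutations, so $V^k_\lambda$ does not depend on the embedding. We write $\rho_\lambda$ for the action of $O(k)$ and of its Lie algebra on $V_\lambda^k$.

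**Proposition 2** (Weyl, 1946; Proctor, 1994; Nazarov, 1996). *The space $V^k_\lambda$ is nonzero exactly when $\lambda\in\Lambda_k$. These representations of $O(k)$ are absolutely irreducible and pairwise inequivalent. For $\lambda\in\Lambda_k$,*

$$V^k_\lambda\big|_{O(k-1)}\cong\bigoplus_{\mu\in\Lambda_{k-1},\ \mu\prec\lambda}V^{k-1}_\mu,\qquad V^k_\lambda\otimes\mathbb R^k\cong\bigoplus_{\nu\in\Lambda_k,\ \nu\sim\lambda}V^k_\nu,\qquad V^k_\lambda\otimes\det\cong V^k_{\lambda^*},$$

*where $\lambda^*$ is obtained by changing the length of the first column to $k-\lambda'_1$.*

Put $X_{ij}=e_ie_j^\top-e_je_i^\top$. On $(\mathbb R^k)^{\otimes n}$, the Casimir operator is

$$\mathrm{Cas}=-\sum_{i<j}\rho(X_{ij})^2=n(k-1)I+2\sum_{a<b}(\pi_{ab}-\gamma_{ab}).\tag{1}$$

Here $\pi_{ab}$ swaps two indices, and $\gamma_{ab}$ contracts them and inserts a Kronecker delta. On $V^k_\lambda$, every $\gamma_{ab}$ vanishes and $\sum\pi_{ab}$ acts as the sum of the contents of $\lambda$. Now consider

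$$\Omega=-\sum_{i<j}\rho_\lambda(X_{ij})\otimes X_{ij}=\tfrac12\big(\mathrm{Cas}-\mathrm{Cas}\otimes I-(k-1)I\big)$$

on $V^k_\lambda\otimes\mathbb R^k$. It acts on the summand $V^k_\nu$ as the integer

$$\omega_k(\lambda,\nu)=\begin{cases}c(\nu/\lambda)&\text{if }\lambda\nearrow\nu,\\ 1-k-c(\lambda/\nu)&\text{if }\nu\nearrow\lambda.\end{cases}\tag{2}$$

### 2.3 CG Matrices and the Parentage Scheme

The isometries in Proposition 2 are unique up to sign, and we now fix the signs. Let $\Pi_\mu:S^{k-1}_\mu\to V^{k-1}_\mu$ be the orthogonal projection.

**Lemma 3.** *If $\lambda\in\Lambda_k$, $\mu\in\Lambda_{k-1}$, and $\mu\prec\lambda$, then the map $r_{\lambda\mu}=\Pi_\mu\tilde\iota_{\lambda\mu}^\top:V^k_\lambda\to V^{k-1}_\mu$ is nonzero.*

By Schur's lemma, a positive multiple of $r_{\lambda\mu}^\top$ is an isometry. We call it $\iota_{\lambda\mu}$. A *pattern* of $\lambda\in\Lambda_k$ is a chain

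$$M=(\lambda=\lambda^k\succ\lambda^{k-1}\succ\cdots\succ\lambda^0=\varnothing),\qquad\lambda^h\in\Lambda_h.$$

We call $h$ the *level*. The vectors $e_M=\iota_{\lambda^k\lambda^{k-1}}\cdots\iota_{\lambda^1\lambda^0}1$ form an orthonormal basis of $V^k_\lambda$. All matrices below refer to this basis.

Fixing one index of a traceless tensor leaves a traceless tensor. So for $\lambda\nearrow\nu$ in $\Lambda_k$, the map $\tilde C_{\lambda\nu}$ restricts to an isometry $C_{\lambda\nu}:V^k_\nu\to V^k_\lambda\otimes\mathbb R^k$. In the opposite direction we set

$$C_{\nu\lambda}(i)=\big(\dim V^k_\lambda/\dim V^k_\nu\big)^{1/2}\,C_{\lambda\nu}(i)^\top.\tag{3}$$

This map is equivariant, and it is an isometry by Schur's lemma and a comparison of traces. These are our *CG matrices*.

The *parentage scheme* in dimension $d$ is the graph $(\Lambda_d,\sim)$. A *path of length $n$* is a walk $p=(\varnothing=p_0\to p_1\to\cdots\to p_n)$ in this graph. For $d=3$, the diagram $p_t$ is determined by its weight $l$ and the parity of $t$, and we recover the scheme of Coope et al. (1965). We abbreviate $V^d_\lambda$ to $V_\lambda$.

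### 2.4 Cauchy Matrices

**Proposition 4** (Gerasoulis, 1988). *Let the numbers $a_i$ and $b_j$ be pairwise distinct, with at most $s$ of each. Given $u_j$, all sums $\sum_j u_j/(a_i-b_j)$ can be computed in $\mathcal O(\psi(s))$ arithmetic operations, where $\psi(s)=s\log^2(2s)$.*

## 3. Problem Formulation

Throughout, $d\ge2$, ranks are positive, and $G$ is $O(d)$ or $SO(d)$. One operation is an exact arithmetic operation or square root on real numbers, or a memory or integer operation on words of $\mathcal O(n\log d)$ bits, where $n$ is the largest rank involved. Our bounds include the computation of all coefficients and index tables.

### 3.1 ICT Decomposition

**Definition 5.** An *orthogonal ICT decomposition* of $(\mathbb R^d)^{\otimes n}$ under $G$ is a family of $G$-equivariant orthogonal projections such that:

1. their sum is the identity;
2. their images are pairwise orthogonal;
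3. each image is an irreducible representation of $G$.

For $d=3$, this is the notion used by Shao et al. (2025). In dense format, applying one projection requires at least $d^n$ operations and writing it out requires at least $d^{2n}$. Our goal is to meet these bounds.

### 3.2 Basis of the Equivariant Design Space

We also seek a basis of $\operatorname{Hom}_G((\mathbb R^d)^{\otimes n},(\mathbb R^d)^{\otimes m})$ that is orthogonal for the Frobenius inner product. Each element should be applicable in $\mathcal O(d^n+d^m)$ operations.

## 4. Orthogonal ICT Decomposition in Every Dimension

Section 4.1 factors the CG matrices and constructs the decomposition. Sections 4.2 and 4.3 prove the upper and lower bounds, and Section 4.4 gives an example.

### 4.1 The Theory and Method

Fix $k\ge1$, $\lambda\in\Lambda_k$, and $\kappa\in\Lambda_{k-1}$, and put

$$A=\{\nu\in\Lambda_k:\nu\sim\lambda,\ \kappa\prec\nu\},\qquad B=\{\mu\in\Lambda_{k-1}:\mu\sim\kappa,\ \mu\prec\lambda\}.$$

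The space $\mathcal M=\operatorname{Hom}_{O(k-1)}(V^{k-1}_\kappa,V^k_\lambda\otimes\mathbb R^k)$ has the inner product defined by $f^\top f'=\langle f,f'\rangle I$. Proposition 2 gives two orthonormal bases of it. Coupling first and then restricting gives

$$y_\nu=C_{\lambda\nu}\iota_{\nu\kappa}\qquad(\nu\in A).$$

Restricting first and then coupling gives

$$x_\mu=(\iota_{\lambda\mu}\otimes I)C_{\mu\kappa}\quad(\mu\in B),\qquad\text{together with }x_*=\iota_{\lambda\kappa}\otimes e_k\text{ if }\kappa\prec\lambda.$$

Let $W=W^k(\lambda,\kappa)$ be the orthogonal matrix with entries $W_{\mu\nu}=\langle x_\mu,y_\nu\rangle$ and, if $\kappa\prec\lambda$, $W_{*\nu}=\langle x_*,y_\nu\rangle$. In terms of slices,

$$\iota_{\lambda\kappa}^\top C_{\lambda\nu}(k)\iota_{\nu\kappa}=W_{*\nu}I,\qquad \iota_{\lambda\mu}^\top C_{\lambda\nu}(i)\iota_{\nu\kappa}=W_{\mu\nu}C_{\mu\kappa}(i)\quad(i<k).\tag{4}$$

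Finally, put $a_\nu=\omega_k(\lambda,\nu)$ and $b_\mu=\omega_{k-1}(\mu,\kappa)$.

**Lemma 6.** *The integers $a_\nu$, $\nu\in A$, are distinct, and $\#A\le\min\big(k,\sqrt{8|\lambda|+1}\big)$.*

**Lemma 7.** *The entries of $W$ have the following signs.*

1. *If $\kappa\prec\lambda$, then $W_{*\nu}>0$ for every $\nu\in A$.*
2. *Suppose that $\lambda\nearrow\nu$ and $\mu\nearrow\kappa$, or that $\nu\nearrow\lambda$ and $\kappa\nearrow\mu$. Let $\lambda,\nu$ differ in row $i$, and let $\mu,\kappa$ differ in row $j$. Then $W_{\mu\nu}\ge0$ if $i\le j$, and $W_{\mu\nu}\le0$ if $i>j$.*

These lemmas determine $W$. The next theorem is a real $O(k)$ form of classical coefficients (see Section 7). We derive it in full because the algorithm depends on its exact shape and signs.

**Theorem 8.** *Suppose that $A$ is nonempty.*

1. *If $\kappa\not\prec\lambda$, then $A=\{\nu\}$ has one element. We have $W=(1)$ if $\lambda\nearrow\nu$, and $W=(-1)$ if $\nu\nearrow\lambda$.*
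2. *If $\kappa\prec\lambda$, then the numbers $a_\nu$ and $b_\mu$ are pairwise distinct, and*

$$W_{*\nu}=\tau_\nu,\qquad W_{\mu\nu}=\frac{z_\mu\tau_\nu}{a_\nu-b_\mu},\tag{5}$$

*where*

$$\tau_\nu^2=\frac{\prod_{\mu\in B}(a_\nu-b_\mu)}{\prod_{\xi\in A\setminus\{\nu\}}(a_\nu-a_\xi)},\qquad z_\mu^2=-\frac{\prod_{\nu\in A}(b_\mu-a_\nu)}{\prod_{\eta\in B\setminus\{\mu\}}(b_\mu-b_\eta)}.\tag{6}$$

*Here $\tau_\nu>0$. Also, $z_\mu>0$ if $\mu\nearrow\kappa$, and $z_\mu<0$ if $\kappa\nearrow\mu$.*

**Proof.** For 1), take $\nu\in A$. It differs from $\lambda$ in one column $j$. Since $\kappa\prec\nu$, this is the only column with $\lambda'_j-\kappa'_j\notin\{0,1\}$, and the difference there is $-1$ or $2$. This determines $\nu$. As $W$ is square, $B$ has one element $\mu$, which must differ from $\kappa$ in column $j$.

If the difference is $-1$, then $\nu/\lambda$ and $\kappa/\mu$ are the same box. If it is $2$, then $\lambda/\nu$ lies one row below $\mu/\kappa$. Lemma 7 gives the sign in both cases.

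For 2), let $\Omega$ act on $\mathcal M$ by left multiplication. It is symmetric, and $\Omega y_\nu=a_\nu y_\nu$. Split $\Omega=\Omega'+\Omega''$, where $\Omega'$ contains the terms with $i<j<k$. By (2) at level $k-1$, we have $\Omega'x_\mu=b_\mu x_\mu$, and clearly $\Omega'x_*=0$. The operator

$$\Omega''=-\sum_{i<k}\rho_\lambda(X_{ik})\otimes X_{ik}$$

maps each of $V^k_\lambda\otimes\mathbb R^{k-1}$ and $V^k_\lambda\otimes e_k$ into the other. Hence there are real numbers $z_\mu$ with

$$\Omega x_*=\sum_{\mu\in B}z_\mu x_\mu,\qquad\Omega x_\mu=b_\mu x_\mu+z_\mu x_*.\tag{7}$$

Put $\tau_\nu=W_{*\nu}$. By Lemmas 6 and 7, the spectrum of $\Omega$ on $\mathcal M$ is simple and no eigenvector is orthogonal to $x_*$. Thus $z_\mu\ne0$, since otherwise $x_\mu$ would be such an eigenvector. Likewise $b_\mu\neq b_\eta$ for $\mu\ne\eta$, since otherwise $z_\eta x_\mu-z_\mu x_\eta$ would be one. Pairing (7) with $y_\nu$ gives

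$$(a_\nu-b_\mu)W_{\mu\nu}=z_\mu\tau_\nu\ne0.$$

This proves that $a_\nu\ne b_\mu$, and it proves (5).

Taking the Schur complement in (7), and expanding $x_*$ in eigenvectors, we obtain

$$\frac{\prod_\nu(\zeta-a_\nu)}{\prod_\mu(\zeta-b_\mu)}=\zeta-\sum_\mu\frac{z_\mu^2}{\zeta-b_\mu}=\big\langle x_*,(\zeta-\Omega)^{-1}x_*\big\rangle^{-1}=\Big(\sum_\nu\frac{\tau_\nu^2}{\zeta-a_\nu}\Big)^{-1}.$$

The residues of this function and of its reciprocal give (6).

It remains to find the sign of $z_\mu$, which we write as $z^\lambda_{\mu\kappa}$ when $\lambda$ and $\kappa$ vary. Suppose that $\mu\nearrow\kappa$, and let $\nu$ be $\lambda$ with a box added to its first row. Then $\nu\in\Lambda_k$. This is clear if $\lambda_1\ge2$. Otherwise $\lambda$ is a single column, which forces $\lambda=\kappa\in\Lambda_{k-1}$, so there is room for the new box. Also $\kappa\prec\nu$, and so $\nu\in A$. We have $a_\nu=\lambda_1>b_\mu$, and $W_{\mu\nu}\ge0$ by Lemma 7. Therefore $z_\mu>0$.

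Finally, since $X_{ik}e_k=e_i$, the first equation of (7) says that

$$-\iota_{\lambda\mu}^\top\rho_\lambda(X_{ik})\iota_{\lambda\kappa}=z^\lambda_{\mu\kappa}\,C_{\mu\kappa}(i)\qquad(i<k).\tag{8}$$

The matrix $\rho_\lambda(X_{ik})$ is antisymmetric. Transposing (8) and using (3) shows that $z^\lambda_{\mu\kappa}$ and $z^\lambda_{\kappa\mu}$ have opposite signs. This settles the case $\kappa\nearrow\mu$. ∎

Let $F^k_\lambda$ be the orthogonal map $u\mapsto(C_{\lambda\nu}^\top u)_{\nu\sim\lambda}$ on $V^k_\lambda\otimes\mathbb R^k$. By the definition of $W$, the following recursion evaluates it.

> **Algorithm 1: The CG transform $F^k_\lambda$**
>
> **Input:** $u\in V^k_\lambda\otimes\mathbb R^k$.
>
> **Step 1.** If $k>1$, then for each $\mu\in\Lambda_{k-1}$ with $\mu\prec\lambda$, apply $F^{k-1}_\mu$ to the coordinates of $u$ in $V^{k-1}_\mu\otimes\mathbb R^{k-1}$. This gives the vectors $x_\mu^\top u$ for all $\kappa$.
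>
> **Step 2.** For each $\kappa\in\Lambda_{k-1}$ with $\kappa\prec\lambda$, read $x_*^\top u$ from the coordinates of $u$ in $V^k_\lambda\otimes e_k$.
>
> **Step 3.** For each $\kappa$ with $A\neq\emptyset$ and each pattern of $\kappa$, collect that coordinate of these vectors and multiply by $W^k(\lambda,\kappa)^\top$.
>
> **Output:** The vectors $y_\nu^\top u=\iota_{\nu\kappa}^\top C_{\lambda\nu}^\top u$, which are the coordinates of $F_\lambda^ku$.

We call a multiplication in Step 3 a *gate* if $\kappa\prec\lambda$. By Theorem 8, every other multiplication only renames one number and possibly changes its sign. The following count drives all of our upper bounds.

**Corollary 9.** *Up to signed permutations, $F^d_\lambda$ consists of exactly $d\dim V_\lambda$ gates, with $\dim V_\lambda$ gates at each level. A gate at level $k$ has size $s\le\min(k,\sqrt{8|\lambda|+1})$. Once its coefficients are known, the gate and its transpose can be applied in $\mathcal O(\psi(s))$ operations.*

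**Proof.** A recursive call at level $k$ is specified by a chain $\lambda=\lambda^d\succ\cdots\succ\lambda^k$. A gate of that call is specified by a diagram $\kappa\prec\lambda^k$ and a pattern of $\kappa$. Together these data are exactly a pattern of $\lambda$. The size bound is Lemma 6. By (5), a gate computes

$$\tau_\nu\Big(u_*+\sum_{\mu\in B}\frac{z_\mu u_\mu}{a_\nu-b_\mu}\Big)\qquad(\nu\in A),$$

so Proposition 4 applies to it and to its transpose. ∎

Following Shao et al. (2025), we define path matrices by

$$P^{(\varnothing)}=1,\qquad P^{(p\to\nu)}=(P^{(p)}\otimes I_d)\,C_{\lambda\nu},\tag{9}$$

where $\lambda$ is the end of $p$. Let $D$ be the concatenation of all path matrices of length $n$.

**Theorem 10.** *The matrix $D$ is orthogonal. The matrices $H^{(p)}=P^{(p)}P^{(p)\top}$, over all paths of length $n$, form an orthogonal ICT decomposition of $(\mathbb R^d)^{\otimes n}$ under $O(d)$.*

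**Proof.** For each $\lambda$, the concatenation of the $C_{\lambda\nu}$ is an orthogonal matrix, by Proposition 2. Induction on $n$ in (9) shows that $D$ is orthogonal, and that $g^{\otimes n}P^{(p)}=P^{(p)}\rho_{p_n}(g)$ for $g\in O(d)$. Thus the $H^{(p)}$ are equivariant orthogonal projections with orthogonal images and sum $I$. The image of $H^{(p)}$ is isomorphic to the irreducible space $V_{p_n}$. ∎

For $d=3$, these are the decomposition matrices of Shao et al. (2025), up to the order in which the tensor indices are coupled.

### 4.2 Complexity

We never form the path matrices. Two more lemmas control the cost of applying them. Put $\theta_t=(t+1)^{3/2}2^{-t}$.

**Lemma 11.** *If $V_\lambda$ occurs in $(\mathbb R^d)^{\otimes t}$, then*

$$\dim V_\lambda\le\binom{d^2+t-1}{t}^{1/2}\le\theta_t\,d^t.$$

**Lemma 12.** *In $\mathcal O(d^n)$ operations in total, one can construct $F^d_\lambda$ for all $\lambda\in\Lambda_d$ with $|\lambda|<n$. Each is stored as a list of gates with their coefficients, together with the address and sign of every gate input and every final output.*

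> **Algorithm 2: Components along a set of paths**
>
> **Input:** $v\in(\mathbb R^d)^{\otimes n}$, and the prefix tree of a set $\mathcal P$ of paths of length $n$.
>
> **Step 1.** Build the lists of Lemma 12, and put $v_{(\varnothing)}=v$.
>
> **Step 2.** For $t=0,\dots,n-1$ and each prefix $p$ of length $t$, with end $\lambda$, apply $F^d_\lambda\otimes I$ to $v_p\in V_\lambda\otimes(\mathbb R^d)^{\otimes(n-t)}$. Keep the blocks $v_{p\to\nu}$ for which $p\to\nu$ is again a prefix.
>
> **Output:** $v_p=P^{(p)\top}v$ for all $p\in\mathcal P$.

**Theorem 13.** *Let $\mathcal P$ be a set of $K\ge1$ paths of length $n$, and put*

$$r=\min\big(n,\log_2(2K)\big),\qquad s=\min(d,\sqrt r).$$

*Each of the maps $v\mapsto(P^{(p)\top}v)_{p\in\mathcal P}$ and $(u_p)_{p\in\mathcal P}\mapsto\sum_pP^{(p)}u_p$ can be evaluated in*

$$\mathcal O\big(r\,s\log^2(2s)\,d^n\big)$$

*operations and $\mathcal O(d^n)$ memory. In particular:*

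1. *each $H^{(p)}$ can be applied in $\mathcal O(d^n)$ operations and written out in $\mathcal O(d^{2n})$ operations;*
2. *$D$, $D^\top$, and the sum of any subset of the $H^{(p)}$ can be applied in $\mathcal O\big(n\,\psi(\min(d,\sqrt n))\,d^n\big)$ operations.*

**Proof.** By (9), Algorithm 2 maintains $v_p=(P^{(p)\top}\otimes I)v$, so it is correct. Step 1 costs $\mathcal O(d^n)$.

A prefix of length $t$ that ends at $\lambda$ needs $d^{n-t-1}$ runs of $F^d_\lambda$. By Corollary 9, these contain $d^{n-t}\dim V_\lambda$ gates, which is also the number of coordinates of $v_p$. The sum of $\dim V_{p_t}$ over all paths of length $t$ is $d^t$, by Theorem 10. There are at most $K$ prefixes of length $t$. By Lemma 11, stage $t$ therefore has at most $\min(1,K\theta_t)\,d^n$ gates and coordinates.

Each of these gates has size at most $s_t=\min(d,\sqrt{8t+1})$. The total cost is

$$\mathcal O\Big(d^n\sum_{t=0}^{n-1}\min(1,K\theta_t)\,\psi(s_t)\Big).$$

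The terms with $t<2\log_2(2K)$ have $t<2r$ and $s_t\le5s$, so their sum is $\mathcal O(r\psi(s))$. The other terms have $K\le2^{t/2}$, so their sum is at most the absolute constant

$$\sum_{t\ge0}(t+1)^{3/2}\,2^{-t/2}\,\psi\big(\sqrt{8t+1}\big).$$

Only two consecutive stages are stored, which gives the memory bound. For the second map, run the transposed gates in reverse order, with zeros in the discarded blocks.

Statement 1) is the case $K=1$, and $H^{(p)}$ is written out by applying it to the $d^n$ coordinate vectors. Statement 2) follows from $r\le n$. ∎

For $d=3$ there are at most $3^n$ paths. All decomposition matrices are therefore written out in $\mathcal O(3^{3n})$ operations, and $D$ is applied in $\mathcal O(n3^n)$ operations.

### 4.3 A Lower Bound for All Decompositions

When multiplicities exceed one, there are infinitely many orthogonal ICT decompositions. One may ask whether some other choice is much cheaper than path matrices. We study this question for algorithms made of *plane rotations*, each of which rotates two coordinates and fixes the others.

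Call an orthogonal $d^n\times d^n$ matrix $Q$ *decomposing* if its columns can be partitioned into bases of irreducible $G$-invariant subspaces. Let $R(Q)$ be the least $R$ such that, for some orthogonal matrix $U$, the matrix $Q^\top\oplus U$ is a signed permutation times a product of $R$ plane rotations. The block $U$ may be empty. It allows any number of scratch coordinates.

**Theorem 14.** *Let $n,d\ge2$.*

1. *The matrix $D$ satisfies $R(D)\le(n-1)\min\{2n,(d^2-1)/6\}\,d^n$.*
2. *There is an absolute constant $c>0$ such that every decomposing matrix satisfies $R(Q)\ge c\,n\log_2(\min(n,d))\,d^n$.*
3. *For $d=3$, every decomposing matrix satisfies $R(Q)\ge\frac14\big(1.39\,n-\log_2(2n+1)\big)3^n$, while $R(D)\le\frac43(n-1)3^n$.*

**Proof.** By Givens elimination, an orthogonal matrix of size $s$ is a product of signs and at most $\binom s2$ plane rotations. Signed permutations can be moved to the left of a product without changing the number of rotations.

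With all paths kept, stage $t$ of Algorithm 2 has $d^{n-1}$ gates at each level $k$. Each needs at most $\min\{4t,\binom k2\}$ rotations, by Corollary 9. Summing over $t$ and $k$, and using $\sum_{k\le d}\binom k2=d(d^2-1)/6$, gives 1).

For the lower bounds, we use the matrix entropy of Ailon (2013),

$$\Phi(Y)=-\sum_{i,j}Y_{ij}^2\log_2Y_{ij}^2.$$

Suppose that two rows of an orthogonal matrix $Y$ are rotated. In each column, the sum $w$ of the two squared entries is preserved. The contribution of these entries to $\Phi$ stays between $-w\log_2w$ and $-w\log_2w+w$. The numbers $w$ add up to $2$, so $\Phi$ changes by at most $2$. The same holds for columns, and signed permutations do not change $\Phi$.

Let $N=d^n$ and $g\in SO(d)$. Conjugation by $Q^\top\oplus U$ turns $g^{\otimes n}\oplus I$ into $Q^\top g^{\otimes n}Q\oplus I$. Up to a permutation, $Q^\top g^{\otimes n}Q$ is block diagonal. If its largest block has size $\Delta$, then its entropy is at most $N\log_2\Delta$. Hence

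$$4R(Q)\ge\Phi(g^{\otimes n})-N\log_2\Delta.\tag{10}$$

For $d=3$, take $g=\frac23\mathbf 1\mathbf 1^\top-I$. Each column of $g^{\otimes n}$ has entropy $n(\log_29-\frac{16}9)>1.39n$, and $\Delta\le2n+1$. Together with 1), this proves 3).

For general $d$, take the orthogonal Hartley matrix

$$g_{ij}=d^{-1/2}\big(\cos(2\pi ij/d)+\sin(2\pi ij/d)\big),$$

with one row negated if its determinant is $-1$. We have $g_{ij}^2\le\beta/d$, where $\beta=1$ for $d=2$ and $\beta=2$ otherwise. So $\Phi(g^{\otimes n})\ge Nn\log_2(d/\beta)$. Every irreducible subspace embeds in some $V_\lambda$ that occurs in rank $n$. Lemma 11 and (10) then give

$$\frac{8R(Q)}N\ge\sum_{j=1}^n\log_2\frac{q_j}{\beta^2},\qquad q_j=\frac{jd^2}{d^2+j-1}.$$

Put $u_j=\min(j,d^2)$. Then $q_j\ge\max(1,u_j/2)$. For $j\ge9$, it follows that $q_j/\beta^2\ge u_j^{1/20}$. For $d\ge3$ this uses $u/8\ge u^{1/20}$ for $u\ge9$, and for $d=2$ it uses $2\ge4^{1/20}$. Therefore

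$$\frac{8R(Q)}N\ge\frac1{20}\sum_{j=9}^n\log_2\min(j,d^2)-16.$$

This proves 2) for all $n$ above an absolute constant.

For the remaining ranks, it suffices to show that $R(Q)\ge N/2$. Otherwise no rotation touches some coordinate tensor $e=e_{i_1}\otimes\cdots\otimes e_{i_n}$, and so $\pm e$ is a column of $Q$. Then $e$ lies in an irreducible subspace, on which the symmetric equivariant operator $\mathrm{Cas}$ is a scalar.

Form $e'$ from $e$ by swapping $i_1$ and $i_2$ if they differ, and by replacing both with another common value if they agree. Then $e'$ differs from $e$ in both of the first two positions. Only the pair $(a,b)=(1,2)$ in (1) contributes to $\langle e',\mathrm{Cas}\,e\rangle$, which equals $\pm2$. So $e$ is not an eigenvector of $\mathrm{Cas}$, a contradiction. ∎

### 4.4 An Example of the Factorization

Take $\lambda=(1)$, so that the input of $F^d_\lambda$ is a matrix $T$. The patterns of $\lambda$ correspond to the vectors $e_i$, and there is one gate for each entry $T_{ik}$. It has size one if $i>k$ or $k=1$.

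If $i<k$, the gate is $W^k((1),(1))^\top$. Here $A=\{(2),(1,1)\}$ with $a=(1,-1)$, and $B=\{\varnothing\}$ with $b=0$. Its outputs are $(T_{ik}\pm T_{ki})/\sqrt2$.

If $i=k\ge2$, the gate is $W^k((1),\varnothing)^\top$. Here $A=\{(2),\varnothing\}$ with $a=(1,1-k)$, and $B=\{(1)\}$ with $b=2-k$. Theorem 8 gives

$$W=\frac1{\sqrt k}\begin{pmatrix}\sqrt{k-1}&1\\-1&\sqrt{k-1}\end{pmatrix},$$

with the row $*$ first. The gate receives $T_{kk}$ and the normalized partial trace $u_{k-1}=(k-1)^{-1/2}\sum_{h<k}T_{hh}$. It returns the traceless coordinate $(\sqrt{k-1}\,T_{kk}-u_{k-1})/\sqrt k$ and the next partial trace $u_k$.

## 5. Basis of the Equivariant Design Space

The same circuits give a basis of the equivariant maps.

**Theorem 15.** *Let $p$ and $q$ range over the paths of lengths $n$ and $m$ that have the same end. The matrices $P^{(q)}P^{(p)\top}$ form an orthogonal basis of $\operatorname{Hom}_{O(d)}((\mathbb R^d)^{\otimes n},(\mathbb R^d)^{\otimes m})$. Each can be applied in $\mathcal O(d^n+d^m)$ operations and written out in $\mathcal O(d^{n+m})$ operations.*

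**Proof.** By Theorem 10, every matrix $L$ is the Frobenius-orthogonal sum

$$L=\sum_{p,q}P^{(q)}L_{qp}P^{(p)\top},\qquad L_{qp}=P^{(q)\top}LP^{(p)},\tag{11}$$

taken over all pairs of paths. It is equivariant exactly when every block $L_{qp}$ is equivariant. By Schur's lemma and absolute irreducibility, an equivariant block is a scalar if the ends agree, and is zero otherwise. This gives the basis.

Two uses of Theorem 13 with $K=1$ apply a basis element. To write it out, apply it or its transpose to the coordinate vectors of the smaller space. ∎

A network layer is a linear combination of all the basis elements. As in Shao et al. (2025, Algorithm 3), it is best evaluated in the irreducible coordinates.

**Corollary 16.** *Let $E=\dim\operatorname{End}_{O(d)}((\mathbb R^d)^{\otimes n})$. Any equivariant endomorphism, given by its $E$ coefficients in this basis, can be applied in $\mathcal O(\sqrt E\,d^n)$ operations.*

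**Proof.** Let $m_\lambda$ paths of length $n$ end at $\lambda$, so that $E=\sum m_\lambda^2$. Apply $D^\top$, mix the components with equal ends, and apply $D$. The mixing costs a constant times

$$\sum_\lambda m_\lambda^2\dim V_\lambda\le\sqrt E\sum_\lambda m_\lambda\dim V_\lambda=\sqrt E\,d^n.$$

By Lemma 11, $E\ge\sum m_\lambda\ge1/\theta_n$, which is exponential in $n$. So the cost of $D$ and $D^\top$ is absorbed. ∎

Since $E\le(2n-1)!!$ (Brauer, 1937), the cost per entry is at most of the order of the square root of the number of Brauer diagrams.

## 6. Extension to the Special Orthogonal Group

Under $SO(d)$, the spaces $V_\lambda$ and $V_{\lambda^*}$ become equivalent. In our bases the equivalence is a signed permutation, which generalizes the Hodge star.

For a pattern $M=(\lambda^k,\dots,\lambda^0)$, let $M^*$ be obtained by applying $*$ to each $\lambda^h$ at its own level $h$. It is again a pattern, because this only exchanges the differences $0$ and $1$ in the first column. Define $J_\lambda:V^k_\lambda\to V^k_{\lambda^*}$ by

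$$J_\lambda e_M=(-1)^{\ell(\lambda^0)+\cdots+\ell(\lambda^{k-1})}\,e_{M^*}.$$

**Lemma 17.** *For $\lambda\in\Lambda_k$ and $g\in O(k)$, we have $J_\lambda\rho_\lambda(g)=\det(g)\rho_{\lambda^*}(g)J_\lambda$. Also, $J_{\lambda^*}J_\lambda=(-1)^{k(k-1)/2}I$.*

**Theorem 18.**

1. *An orthogonal basis of $\operatorname{Hom}_{SO(d)}((\mathbb R^d)^{\otimes n},(\mathbb R^d)^{\otimes m})$ consists of the matrices of Theorem 15 and the matrices $P^{(q)}J_\lambda P^{(p)\top}$, where $p$ ends at some $\lambda$ and $q$ ends at $\lambda^*$.*
2. *An orthogonal ICT decomposition under $SO(d)$ consists of the matrices $H^{(p)}$, with one change. If $4\mid d$ and $p$ ends at $\lambda=\lambda^*$, then $H^{(p)}$ is replaced by the two matrices $\frac12P^{(p)}(I\pm J_\lambda)P^{(p)\top}$.*

*The cost bounds of Theorems 13 and 15 hold for these matrices.*

**Proof.** Conjugation by a reflection is an isometric involution of $\operatorname{Hom}_{SO(d)}(V_\lambda,V_\nu)$. Its $+1$ eigenspace consists of the $O(d)$-equivariant maps. It is spanned by $I$ if $\nu=\lambda$, and is zero otherwise. Its $-1$ eigenspace consists of the maps that are equivariant up to $\det$. By Lemma 17 and Schur's lemma, it is spanned by $J_\lambda$ if $\nu=\lambda^*$, and is zero otherwise. The two eigenspaces are orthogonal, so (11) gives 1).

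For 2), the invariant subspaces of $V_\lambda$ correspond to the orthogonal projections in $\operatorname{End}_{SO(d)}(V_\lambda)$. If $\lambda\ne\lambda^*$, this algebra is $\mathbb R$. If $\lambda=\lambda^*$, then $d$ is even and the algebra has the basis $I,J_\lambda$.

For $d\equiv2\pmod4$, we have $J_\lambda^2=-I$. The algebra is then $\mathbb C$, and $V_\lambda$ stays irreducible over the reals. For $4\mid d$, the matrix $J_\lambda$ is an orthogonal involution. The only nontrivial idempotents are then the complementary orthogonal projections $\frac12(I\pm J_\lambda)$.

It remains to tabulate the $J_\lambda$. Let $t$ be the largest rank involved. The map $J_\lambda$ is used only if $d\le|\lambda|+|\lambda^*|\le2t$, so its patterns have length $\mathcal O(t)$. Enumerate them as in the proof of Lemma 12. By Lemma 11, all the required tables then cost $e^{\mathcal O(\sqrt t)}\theta_td^t=\mathcal O(d^t)$ operations. Applying a table takes linear time. ∎

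## 7. Related Works

Explicit ICT decompositions in three dimensions were given for rank 3 by Coope et al. (1965), for rank 4 by Andrews and Ghoul (1982), and for rank 5 by Bonvicini (2024). Shao et al. (2025) treat all ranks. The path matrix formulation, and the way it yields a decomposition and a basis, are taken from their work.

In general dimension, the existence of projections and matrix units indexed by paths is classical. It goes back to Brauer (1937) and Weyl (1946), and Nazarov (1996) describes the action of the Brauer algebra in the path basis. Bulgakova et al. (2022) and Helpin (2024) construct traceless and irreducible projectors inside that algebra. Pearce-Crump (2023) uses Brauer diagrams as spanning sets for network layers, and Pearce-Crump and Knottenbelt (2024) give fast multiplication by individual diagrams.

The CG coefficients of $\mathfrak{so}(d)$ with the vector representation are also known (Gould, 1981; Vilenkin and Klimyk, 1992). Deriving them from the eigenvalues of $\Omega$ is the method of characteristic identities used by Gould. Equations (5) and (6) are the standard eigenvector formulas for an arrowhead matrix (Gu and Eisenstat, 1995). We do not claim the values of these coefficients as new. Our contribution is the complexity bounds that hold uniformly in $d$ and $n$, and the lower bound.

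Bacon et al. (2006) factor the Schur transform of $U(d)$ along a subgroup chain, and Algorithm 1 follows their recursion. Burchardt et al. (2025) give quantum circuits for $U(d)$ in high dimension, and Foxman et al. (2026) ask for a quantum analogue for $O(d)$. Among classical algorithms, the closest are the Fourier transform on the symmetric group of Maslen (1998) and the transform on the Johnson graph of Iglesias and Natale (2019). The latter is the $U(2)$ cascade, with $\mathcal O(n)$ operations per entry. For fixed $d$, including $d=3$, the order of our upper bounds already follows from this cascade idea.

The two cases of Theorem 8 parallel the local rules of growth diagrams (Fomin, 1995). Cauchy matrices attached to Young diagrams also appear in Bruinsma et al. (2026). Discarding unused branches in Algorithm 2 is analogous to FFT pruning (Markel, 1971). Ailon (2013) introduced the entropy argument for the Fourier transform. We apply it to a conjugate of $g^{\otimes n}$, which makes it independent of the choice of decomposition.

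## 8. Discussion

### 8.1 The Model of Computation

The bounds count exact operations, and we report no implementation or timings. Fast Cauchy multiplication can be numerically delicate. If the gates are instead applied as ordinary orthogonal matrices, then $\psi(s)$ becomes $s^2$ in the proof of Theorem 13. One component still costs $\mathcal O(d^n)$, and the whole change of basis costs $\mathcal O(n\min(n,d^2)\,d^n)$.

The lower bound concerns plane rotations only. It does not apply to unrestricted arithmetic, where even the discrete Fourier transform of length $N$ takes $o(N\log N)$ operations (OpenAI, 2026). When $n$ and $d$ both grow, a gap remains between the bounds of Theorem 14.

### 8.2 Other Spaces

By the proof of Theorem 18, the matrices $P^{(q)}J_\lambda P^{(p)\top}$ form an orthogonal basis of the $O(d)$-equivariant maps from tensors to pseudotensors. Direct sums, such as multi-channel features, are handled block by block. Shao et al. (2025) also treat products of arbitrary irreducible representations of $O(3)$. We have not extended that part to all $d$, because a product of two general irreducible representations then has multiplicities.

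## 9. Conclusion

We have constructed orthogonal ICT decompositions and orthogonal equivariant bases for $O(d)$ and $SO(d)$ in every dimension and rank. Each component and each basis element costs a constant number of operations per tensor entry. The whole change of basis costs $\mathcal O(n^{3/2}\log^2(2n))$ operations per entry, uniformly in $d$. For bounded dimension or bounded rank, no orthogonal ICT decomposition uses fewer plane rotations by more than a constant factor.

## Appendix A. Proofs

**Proof of Lemma 3.** Take a nonzero tensor $v$ in the copy of $V^{k-1}_\mu$ inside $V^k_\lambda$. Write $v=\sum_hv_h$, where $v_h$ keeps the entries that have exactly $h$ indices smaller than $k$. The matrix $\operatorname{diag}(x,\dots,x,1)$ acts on $v_h$ as $x^h$, and on $S^{k-1}_\alpha$ as $x^{|\alpha|}$. So $v_h$ is the component of $v$ in $\bigoplus_{|\alpha|=h}S^{k-1}_\alpha$.

Choose the least $h$ with $v_h\ne0$. Then choose $\alpha$ with $|\alpha|=h$ and $\tilde\iota_{\lambda\alpha}^\top v=\tilde\iota_{\lambda\alpha}^\top v_h\ne0$.

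The tensor $v_h$ is a list of rank-$h$ tensors over $\mathbb R^{k-1}$, one for each placement of the indices equal to $k$. Each of them is traceless. Indeed, since $v$ is traceless, a contraction over $1,\dots,k-1$ equals minus an entry of $v_{h-2}$, which is zero.

The map $\tilde\iota_{\lambda\alpha}^\top$, preceded by orthogonal projection onto $S^k_\lambda$, acts on each member of the list as a $GL(k-1)$-equivariant map into $S^{k-1}_\alpha\subseteq(\mathbb R^{k-1})^{\otimes h}$. By Schur–Weyl duality, such a map is a linear combination of index permutations, and so preserves tracelessness. Thus $\tilde\iota_{\lambda\alpha}^\top v\in V^{k-1}_\alpha$, and $\Pi_\alpha\tilde\iota_{\lambda\alpha}^\top v\ne0$. Schur's lemma for $O(k-1)$ forces $\alpha=\mu$. ∎

**Proof of Lemma 6.** No two elements of $A$ differ from $\lambda$ in the same column $j$. Otherwise their lengths in that column would differ by $2$, while both lie in $\{\kappa'_j,\kappa'_j+1\}$.

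Distinct addable boxes have distinct contents, and so do distinct removable boxes. Suppose that adding in column $i$ and removing in column $j\ne i$ give the same value in (2). Then $i-\lambda'_i-1=1-k-(j-\lambda'_j)$, and so

$$\lambda'_i+\lambda'_j=k+i+j-2>k.$$

This contradicts $\lambda\in\Lambda_k$.

If $\lambda$ has $f$ removable boxes, then it has $f+1$ addable boxes and $|\lambda|\ge f(f+1)/2$. Hence $\#A\le2f+1\le\sqrt{8|\lambda|+1}$.

Finally, let $h=\lambda'_2$, so that $2h\le k$. There are at most $h$ additions beyond column 2, and at most $h$ removals beyond column 1. The set $A$ has at most two further elements. One is a change in column 1, which requires $2h+1\le k$. The other is an addition in column 2, which requires $2h+2\le k$. In every case, $\#A\le k$. ∎

**Proof of Lemma 7.** First let $\lambda\nearrow\nu$. Restrict the identities of Proposition 1 to $V^k_\nu$, and multiply them on the left by $\Pi_\kappa$. For $\mu\nearrow\kappa$, the map $C_{\mu\kappa}(i)$ is the restriction of $\tilde C_{\mu\kappa}(i)$, and therefore $\Pi_\kappa\tilde C_{\mu\kappa}(i)^\top=C_{\mu\kappa}(i)^\top\Pi_\mu$. We obtain

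$$r_{\lambda\kappa}C_{\lambda\nu}(k)=\tilde\tau\,r_{\nu\kappa},\qquad\sum_{i<k}C_{\mu\kappa}(i)^\top r_{\lambda\mu}C_{\lambda\nu}(i)=\tilde w\,r_{\nu\kappa}.$$

Each $r$ is a positive multiple of the corresponding $\iota^\top$. Multiplying on the right by $\iota_{\nu\kappa}$ and using (4) shows that $W_{*\nu}$ and $W_{\mu\nu}$ are positive multiples of $\tilde\tau$ and $\tilde w$.

If $\nu\nearrow\lambda$, transpose (4) and use (3). This shows that $W^k(\lambda,\kappa)_{*\nu}$ has the sign of $W^k(\nu,\kappa)_{*\lambda}$, and that $W^k(\lambda,\kappa)_{\mu\nu}$ has the sign of $W^k(\nu,\mu)_{\kappa\lambda}$. These entries are covered by the first case. ∎

**Proof of Lemma 11.** By absolute irreducibility, the $(\dim V_\lambda)^2$ entries of $\rho_\lambda(g)$ are linearly independent functions of $g$. Each is a linear combination of entries of $g^{\otimes t}$, which are monomials of degree $t$ in $d^2$ variables. This gives the first inequality. For the second, since $d\ge2$,

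$$d^{-2t}\binom{d^2+t-1}{t}=\prod_{j=1}^t\frac{1+(j-1)/d^2}{j}\le4^{-t}\binom{t+3}{3}\le\theta_t^2.\qquad∎$$

**Proof of Lemma 12.** Fix $\lambda$ and put $t=|\lambda|$. We show that its list costs $e^{\mathcal O(\sqrt{t+1})}\,d\dim V_\lambda$ operations. There are $e^{\mathcal O(\sqrt{t+1})}$ diagrams with at most $t+1$ boxes. By Lemma 11, the total is then

$$\sum_{t<n}e^{\mathcal O(\sqrt{t+1})}\,\theta_t\,d^{t+1}=\mathcal O(d^n).$$

The task is to avoid spending time proportional to $d$ on one pattern or one address.

*Patterns.* A decreasing chain of diagrams with at most $t+1$ boxes changes at most $t+1$ times. We store only the distinct diagrams and the levels at which they change. This takes $\mathcal O((t+1)^2)$ integers.

A pattern of $\alpha\ne\varnothing$ at level $k$ is specified by three choices:

- the lowest level $h$ at which it equals $\alpha$, where $\alpha'_1+\alpha'_2\le h\le k$;
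- a diagram $\mu\in\Lambda_{h-1}$ with $\mu\prec\alpha$ and $\mu\ne\alpha$;
- a pattern of $\mu$ at level $h-1$.

For every such $h$, deleting the first row of $\alpha$ gives a valid $\mu$. Every $\mu\in\Lambda_{h-1}$ has a pattern. So the recursion has no dead ends, and its depth is at most $t+1$. Testing all candidates for $\mu$, it lists the patterns of $\lambda$ and of its neighbors at cost $e^{\mathcal O(\sqrt{t+1})}$ each. We always list the patterns of a given diagram in the same order.

*Gates.* List one gate for each pattern $M$ of $\lambda$ and each level $k$, in increasing order of $k$. Its coefficients (6) cost a polynomial in $t+1$. Its input $*$ is the coordinate of $u$ at $e_M\otimes e_k$.

*Addresses.* Every other gate input, and every final output, is an output coordinate of a recursive call. Such a coordinate has a label

$$(\lambda^d,\dots,\lambda^k;\ \nu^k,\dots,\nu^0),\qquad\nu^k\sim\lambda^k,$$

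where the first chain names the call and the second is a pattern. If $\nu^{k-1}\prec\lambda^k$, it is an output of the level-$k$ gate with pattern $(\lambda^d,\dots,\lambda^k,\nu^{k-1},\dots,\nu^0)$. This always happens when $k=1$. Otherwise, by part 1) of Theorem 8 and its proof, it equals plus or minus the coordinate

$$(\lambda^d,\dots,\lambda^k,\mu;\ \nu^{k-1},\dots,\nu^0),$$

with $\mu$ and the sign known. We repeat this step until we reach a gate.

At most $t+1$ of these steps have $\nu^{k-1}\ne\nu^k$. In a step with $\nu^{k-1}=\nu^k$, we must have $\lambda^k\nearrow\nu^k$, because $\nu^k\nearrow\lambda^k$ would imply $\nu^{k-1}\prec\lambda^k$. Then $\mu=\lambda^k$ and the sign is $+1$, so the same pair of diagrams reappears one level lower. A whole run of such steps is therefore one jump, to the lowest level at which the second chain equals $\nu^k$. Thus the source of each coordinate is found in time polynomial in $t+1$.

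Finally, a radix sort of the compressed labels matches each source with the address of the corresponding gate output. The digits are at most $d+t+1$, and there are at least $d$ labels. So the sort also costs a polynomial in $t+1$ per label. ∎

**Proof of Lemma 17.** At level $h$, we have $\ell(\alpha)+\ell(\alpha^*)=h$. This gives the formula for $J_{\lambda^*}J_\lambda$. We prove the equivariance by induction on $k$, together with

$$J_\lambda C_{\lambda\nu}(i)=C_{\lambda^*\nu^*}(i)J_\nu\qquad(\lambda\sim\nu\text{ in }\Lambda_k).\tag{12}$$

The case $k=0$ is trivial. For $k\ge1$, the definition says that

$$J_\lambda\iota_{\lambda\mu}=(-1)^{\ell(\mu)}\iota_{\lambda^*\mu^*}J_\mu.\tag{13}$$

By Proposition 2, some isometry $J':V^k_\lambda\to V^k_{\lambda^*}$ is equivariant up to $\det$. By induction and Schur's lemma, $J'\iota_{\lambda\mu}=\sigma_\mu\iota_{\lambda^*\mu^*}J_\mu$ with $\sigma_\mu=\pm1$. The map $J'$ intertwines the Lie algebra actions. So for $\mu\sim\kappa$ in $\Lambda_{k-1}$ with $\mu,\kappa\prec\lambda$, equation (8) gives

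$$z^{\lambda^*}_{\mu^*\kappa^*}\,C_{\mu^*\kappa^*}(i)J_\kappa=\sigma_\mu\sigma_\kappa\,z^\lambda_{\mu\kappa}\,J_\mu C_{\mu\kappa}(i).$$

By (12) at level $k-1$, it follows that $z^{\lambda^*}_{\mu^*\kappa^*}=\sigma_\mu\sigma_\kappa z^\lambda_{\mu\kappa}$. The operation $*$ reverses the inclusion between $\mu$ and $\kappa$ exactly when they differ in the first column. The signs in Theorem 8 therefore give

$$\sigma_\mu\sigma_\kappa=(-1)^{\ell(\mu)+\ell(\kappa)}.$$

The set $\{\mu\in\Lambda_{k-1}:\mu\prec\lambda\}$ is connected under $\sim$, since each member reaches $(\lambda_2,\lambda_3,\dots)$ by removing boxes within the set. Hence $\sigma_\mu(-1)^{\ell(\mu)}$ is constant. By (13), $J'=\pm J_\lambda$, which proves the equivariance.

Now $(J_\lambda\otimes I)C_{\lambda\nu}$ and $C_{\lambda^*\nu^*}J_\nu$ are isometries $V^k_\nu\to V^k_{\lambda^*}\otimes\mathbb R^k$, and both are equivariant up to $\det$. The target has no multiplicities, so they agree up to sign. Let $\kappa$ be the larger of $\lambda$ and $\nu$ with its first row deleted. Then $\kappa\in\Lambda_{k-1}$, $\kappa\prec\lambda$, and $\kappa\prec\nu$. Compose the $k$th slice of each map with $\iota_{\nu\kappa}$. By (13) and part 1) of Lemma 7, both results are positive multiples of $(-1)^{\ell(\kappa)}\iota_{\lambda^*\kappa^*}J_\kappa$. So the sign is $+1$, which proves (12). ∎
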